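# Provable Recovery of All Blocks without a Block Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for finding and counting communities usually assume a block model for the whole network. We show that no such model is needed. Let the edges be independent with arbitrary probabilities. Call a set of $m$ nodes a block if the probabilities inside it are at least $p$ and those leaving it are at most $q<p$. We give a polynomial-time algorithm, with the graph as its only input, that returns a tree of sets. With high probability, every block with
$$m(p-q)\ge C\big(\sqrt{mp\log n}+\sqrt{nq}\big)$$
appears in the tree without error, whatever the rest of the graph looks like. This is the separation that convex relaxations need for a single community in an Erdős–Rényi graph. For general $p$ and $q$, earlier polynomial-time guarantees allowing an arbitrary remainder of the graph lost a factor of at least $\sqrt{n/m}$. As consequences, we obtain the number of blocks of a weakly assortative block model, and every level of a hierarchical one, without tuning.

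## 1 Introduction

Whether a set of nodes is a community depends only on the edges that touch it. Most recovery theorems nevertheless constrain the entire network: every node belongs to a cluster, nodes in a cluster are stochastically equivalent, and no cluster is too small. In this paper we ask whether a community can be found under assumptions on that community alone.

Our starting point is the work of Yan, Sarkar and Cheng [31]. They showed that a trace-penalized semidefinite program (SDP) recovers the clusters of a Stochastic Block Model (SBM), together with their number $r$, under weak assortativity. Weak assortativity is a local condition, since it compares each cluster with its own boundary. Their theorem is global, because the smallest cluster and the largest edge probability set the separation required of all clusters. They also observed that varying the penalty reveals clusters at several resolutions, and they left the theory of this open.

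We prove that the local condition suffices, at all resolutions at once. For any matrix of edge probabilities, the weakly assortative sets form a tree. We recover exactly each set in this tree that satisfies a separation condition involving only its own parameters. The rest of the network may contain clusters too small to recover, overlapping or geometric structure, or a deterministic worst-case graph.

The difficulty is that the part of an SDP solution outside a block $S$ can rearrange itself to fit the noise on the boundary of $S$. The direct bound on this effect requires $|S|\gtrsim n^{2/3}$ in dense graphs. We reach $|S|\gtrsim\sqrt n$ by adding a random number of *decoy* nodes whose edges are pure noise. The boundary noise of $S$ is then worth no more to the SDP than $|S|$ further decoys, and their average worth is bounded by a telescoping sum. Two further steps turn the approximate solution into an exact one and discard spurious sets.

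Section 2 fixes the setup, and Section 3 discusses earlier work. Section 4 states the results and gives the decoy argument. Section 5 completes the algorithm and works through examples. The remaining proofs are in the appendix.

## 2 Problem Setup and Notations

Let $V=\{1,\dots,n\}$ and let $P\in[0,1]^{n\times n}$ be symmetric. We write $A\sim G(P)$ if $A$ is symmetric with zero diagonal and the entries $A_{ij}$, $i<j$, are independent Bernoulli$(P_{ij})$ variables.

**Blocks and weak assortativity.** For $S\subset V$ with $2\le|S|\le n-1$, put
$$m=|S|,\qquad p=\min_{i\ne j\in S}P_{ij},\qquad q=\max_{i\in S,\,j\notin S}P_{ij},\qquad \delta=p-q,\qquad d=\max_{i\in S}\sum_{j\notin S}P_{ij}.$$
These quantities depend on $S$. We call $S$ a *block* if $\delta>0$. In an SBM with connection matrix $B$, the $k$-th cluster has $\delta=B_{kk}-\max_{\ell\ne k}B_{k\ell}$. Weak assortativity [4, 31] therefore says that every cluster is a block.

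Two sets *cross* if they intersect and neither contains the other. Blocks never cross. If $S$ and $S'$ did, then for $i\in S\cap S'$, $j\in S\setminus S'$ and $l\in S'\setminus S$ we would have both $P_{ij}>P_{il}$ and $P_{il}>P_{ij}$. In particular, there are fewer than $n$ blocks. A *tree* is a family of pairwise non-crossing sets of size at least two that includes $V$. Its *leaves* are its minimal members.

**Planted sets.** The analysis of one block needs less than independent edges. Let $q<p$ and $Q\in[0,q]^{S\times S^c}$. We say that a fixed set $S$ is *$(p,Q)$-planted* in a random graph $A$ if there are Bernoulli variables $A^\circ_{ij}$, indexed by the pairs that meet $S$, with the following properties:

- They are independent of each other and of the graph induced on $S^c$.
- Their means are $p$ inside $S$ and $Q_{ij}$ between $S$ and $S^c$.
- $A_{ij}\ge A^\circ_{ij}$ inside $S$, and $A_{ij}\le A^\circ_{ij}$ between $S$ and $S^c$.

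The graph on $S^c$ is thus arbitrary but does not depend on $A^\circ$. An adversary who sees everything may then add edges inside $S$ and delete edges leaving it.

By the usual monotone coupling, a block of $G(P)$ is $(p,Q)$-planted with $Q=P_{SS^c}$. Adding independent edges to $A^\circ$ shows that a $(p,Q)$-planted set is also $(p,\bar qJ)$-planted for any $\bar q\in[q,p)$. Here $J$ denotes an all-ones matrix.

Let $W$ be the symmetric matrix equal to $A^\circ-\mathbb EA^\circ$ on pairs meeting $S$ and zero elsewhere. Split it as $W=W_{\rm in}+W_{\rm cut}$, where $W_{\rm in}$ is the part on $S\times S$.

We write $X_{ST}$ for the submatrix on $S\times T$, and $X_S=X_{SS}$. Matrices of different sizes are padded with zeros before being added. The operator norm is $\|\cdot\|$, and $\langle A,X\rangle=\operatorname{trace}(A^TX)$. The letter $C$ denotes absolute constants, and $n$ is assumed to exceed an absolute constant.

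## 3 Related Work

**Methods for estimating $r$.** Spectral estimators [21], stepwise goodness-of-fit tests [20] and the SDP of [31] assume a block model, possibly degree-corrected, on all nodes. The program of [31] is
$$\max\ \langle A,X\rangle-\lambda\operatorname{trace}(X)\quad\text{s.t.}\quad X\succeq0,\ X\ge0,\ X\mathbf 1=\mathbf 1. \tag{SDP-$\lambda$}$$
Its guarantee holds for $\lambda$ in an interval that depends on the model.

**Comparison to other convex relaxations.** For equal clusters with common $p$ and $q$, Chen and Xu [13] obtain exact recovery when $m\delta\gtrsim\sqrt{mp\log n}+\sqrt{nq}$. Unequal probabilities on either side of one common threshold are allowed in [12], and a limited number of arbitrary outliers in [10]. Large clusters are recovered in the presence of small ones in [2, 27, 32]. The closest of these is by Zurek and Chen [32], who need $m\delta\gtrsim\sqrt{np\log n}$ in a planted partition model with common $p$ and $q$, and who tolerate certain monotone changes.

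**Arbitrary graphs outside the cluster.** Feige and Kilian [16] introduced a model in which the graph on $S^c$ is adversarial. For general $p$ and $q$, Charikar, Steinhardt and Valiant [11] approximately recover $S$ in polynomial time when
$$m\delta\gtrsim\sqrt{np}\cdot\sqrt{(n/m)\log(2n/m)}.$$
The factor $\sqrt{n/m}$ is removed in [29] by an exponential-time method.

For cliques with $q=1/2$, polynomial-time algorithms reach size $n^{2/3}$ [25] and $n^{1/2+\epsilon}$ [9]. If no boundary edges are deleted, they reach $\sqrt n\log^2n$ [7] and $\sqrt{n\log n}$ [18].

These works let the adversary choose the outside graph after seeing the boundary edges. We do not, and our results do not settle that adaptive problem. Our weaker adversary still covers every model with independent edges.

**Hierarchical clustering structures.** Recovery of hierarchies is analyzed in [15, 22, 23] for hierarchical block models. The aim of returning one tree that contains all well-separated clusters follows Balcan, Blum and Vempala [5]. They impose separation on the observed similarities, whereas we impose it on the unobserved matrix $P$.

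**Techniques.** Comparing objective values through Grothendieck's inequality is due to Guédon and Vershynin [17], whose error bound is global. Our localization combines a cavity increment, as in [3], with the random amount of perturbation used in the pinning lemma [26]. Matrix entropy is a standard regularizer in online learning [30]. The cleaning step is a one-sided relative of the filters of robust statistics [1, 14]. The final selection uses held-out edges, as network cross-validation does [24].

## 4 Main Result

Given a size parameter $m$ and a node set $I$, let
$$\mathcal X(I)=\{X\in\mathbb R^{I\times I}:\ X\succeq0,\ X\ge0,\ X_{ii}=1,\ X\mathbf 1\le m\mathbf 1\}.$$
These matrices have entries in $[0,1]$ and norm at most $m$. The constraints are preserved by principal submatrices and direct sums.

For a threshold $\tau$, put $M=A-\tau J$. We use two convex programs. For the first, draw $t$ uniformly from $\{0,\dots,n-1\}$ and add a set $D_t$ of $t$ decoy nodes. Let $G$ be symmetric, with independent Bernoulli$(q)-q$ entries on pairs that meet $D_t$ and zeros elsewhere. We solve
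$$\max\ \langle M+G,X\rangle\quad\text{s.t.}\quad X\in\mathcal X(V\cup D_t).\tag{SDP-D}$$
The second program has an entropy penalty in place of decoys:
$$\max\ \langle M,X\rangle-\lambda\operatorname{trace}(X\log X)\quad\text{s.t.}\quad X\in\mathcal X(V).\tag{SDP-E}$$

Section 5 runs both programs over a grid of parameters and cleans the solutions. This gives a list $\mathcal L(A)$ of at most $n^7$ sets (Algorithm 2). Algorithm 3 builds such a list from half of the edges and uses the other half to select a tree. Both are randomized polynomial-time algorithms with no input other than $A$.

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. Let $P$ be arbitrary and $A\sim G(P)$. Algorithm 3 returns a tree $\mathcal T$ such that, with probability at least $1-n^{-1}$:*

*(a) $\mathcal T$ contains every block $S$ that satisfies*
$$m\delta\ \ge\ C_0\Big(\sqrt{mp\log n}+\min\big\{\sqrt{nq},\ \sqrt{d\log m}\big\}\Big).\tag{1}$$

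*(b) Whenever $U^-\subsetneq U\subsetneq U^+$, with $U,U^+\in\mathcal T$ and $U^-$ either in $\mathcal T$ or a singleton,*
$$\max_{i\in U^-,\ j\in U\setminus U^-}P_{ij}\ >\ \min_{i\in U,\ j\in U^+\setminus U}P_{ij}.$$

Part (b) says that the tree never subdivides a region on which $P$ is constant. For general $P$, we do not claim that every member of $\mathcal T$ is a block.

**Remark 1.** The first term of (1) is necessary for any method, already for equal clusters with $p\asymp q\le1/2$ [13]. Improving the second term by an unbounded factor would find planted cliques of size $o(\sqrt n)$ in polynomial time. Low-degree lower bounds support the same scale, up to logarithms, for larger and weaker planted sets [28]. The alternative $\sqrt{d\log m}$ matters in hierarchies, where $q$ is attained only on a small sibling and $d\ll nq$.

Together, the two parts of the theorem count blocks.

**Corollary 1.** *Let $A$ follow an SBM with $r$ clusters. With probability at least $1-n^{-1}$, every cluster satisfying (1) is a leaf of $\mathcal T$. If all clusters satisfy (1), or if $r=1$, then on the same event the leaves are exactly the clusters, and so their number is $r$.*

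Up to constants, the separation condition of [31] implies (1) for every cluster. That condition forces $r=O(\sqrt n)$. Condition (1) allows $r\asymp n/\log n$, for instance when $B_{kk}=1/2$ and $B_{k\ell}=1/n$.

**Corollary 2.** *Let $\mathcal H$ be a tree, and let $P_{ij}$ depend only on the smallest member of $\mathcal H$ containing $i$ and $j$. If every member of $\mathcal H$ other than $V$ is a block satisfying (1), then $\mathcal T=\mathcal H$ with probability at least $1-n^{-1}$.*

If a list is acceptable in place of a tree, we can allow a monotone adversary and sharpen the first term of (1).

**Theorem 2.** *There is an absolute constant $C_1$ with the following property. Let $S$ be $(p,qJ)$-planted in $A$, and let $mq\le b<a\le mp$ satisfy*
$$a-b\ge C_1\sqrt{nq+mp+\log n}.$$
*Then $S\in\mathcal L(A)$ with probability at least*
$$1-n^{-4}-m\,\mathbb P\big(\mathrm{Bin}(m-1,p)<a\big)-n\,\mathbb P\big(\mathrm{Bin}(m,q)>b\big).$$

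**Remark 2.** With $p=1$, $q=1/2$, $a=m-1$ and $b=3m/4$, Theorem 2 finds cliques of size $C\sqrt n$.

Next let $m=\rho n$, $p=\alpha\log n/n$ and $q=\beta\log n/n$, for constants $\rho\in(0,1)$ and $\alpha>\beta>0$. Put $x=(\alpha-\beta)/\log(\alpha/\beta)$, and take $a,b=\rho(x\pm\epsilon)\log n$ with $\epsilon$ small. By Chernoff's bound, the failure probability tends to zero if
$$\rho\big(\alpha-x\log(e\alpha/x)\big)>1.$$
This is the exact recovery threshold for an Erdős–Rényi outside graph [19], including its constant.

### 4.1 The Decoy Argument

We use the elementary inequality
$$x\log(x/y)-x+y\ge(\sqrt x-\sqrt y)^2\qquad(x\ge0,\ y>0),\tag{2}$$
which follows from $\log z\le z-1$ at $z=\sqrt{y/x}$. We also use four standard facts.

**Lemma 1.** *In (i) and (ii), $Z$ is a symmetric $k\times k$ matrix with zero diagonal, whose entries above the diagonal are independent, centered and bounded by one in absolute value.*

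*(i) If the variances in each row sum to at most $v$, then $\mathbb P(\|Z\|>C\sqrt v+x)\le ke^{-x^2/C}$.*

*(ii) If each variance is at most $v$, then $\mathbb E\max\{|\langle Z,X\rangle|:X\succeq0,\ X_{ii}=1\}\le Ck\sqrt{kv+1}$.*

*(iii) If $g$ is a convex $L$-Lipschitz function of independent $[0,1]$-valued variables, then $\mathbb P(g>\mathbb Eg+Lx)\le e^{-x^2/2}$.*

*(iv) If $K$ is a sum of independent Bernoulli variables, then $\mathbb P(|\sqrt K-\sqrt{\mathbb EK}|>x)\le2e^{-x^2}$.*

Part (i) is [6, Corollary 3.12 and Remark 3.13]. Part (ii) follows, as in [17], from Grothendieck's inequality, Bernstein's inequality and a union bound over $4^k$ pairs of sign vectors. Part (iii) is [8, Theorem 6.10]. Part (iv) is Chernoff's bound combined with (2).

For the rest of this subsection, $S$ is $(p,Q)$-planted, the size parameter is $m=|S|$, and
$$q+\gamma\le\tau\le p-\gamma\quad\text{for some }\gamma>0.$$
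We measure the error only on the rows of $S$:
$$\operatorname{err}(X)=\sum_{i,j\in S}(1-X_{ij})+\sum_{i\in S,\ j\in V\setminus S}X_{ij}.$$

**Lemma 2.** *Let $\omega=\max_{X\in\mathcal X(S)}|\langle W_{\rm in},X\rangle|$, so that $\omega\le m\|W_{\rm in}\|$. For every $X\in\mathcal X(V)$,*
$$\langle M,X\rangle\le\langle M_S,J\rangle+\langle M_{S^c}+W_{\rm cut},X\rangle+2\omega-\gamma\operatorname{err}(X).$$

*Proof.* For distinct $i,j\in S$ we have $M_{ij}\ge W_{ij}+\gamma$ and $X_{ij}\le1$. Since $X_{ii}=1$,
$$\langle M_S,J-X_S\rangle\ge\gamma\sum_{i,j\in S}(1-X_{ij})-2\omega.$$
For $i\in S$ and $j\notin S$ we have $M_{ij}\le W_{ij}-\gamma$ and $X_{ij}\ge0$. These entries and their transposes contribute at most $\langle W_{\rm cut},X\rangle-2\gamma\sum_{i\in S,j\notin S}X_{ij}$ to $\langle M,X\rangle$. Combining the two bounds proves the lemma. ∎

The term to control is $\langle W_{\rm cut},X\rangle$. The direct bound $2\sqrt{mn}\,\|W_{\rm cut}\|$ is too large by a factor $\sqrt{n/m}$. Decoys remove this factor.

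**Proposition 1.** *Let $Q=qJ$ and let $\hat X$ solve (SDP-D). Then*
$$\gamma\,\mathbb E\operatorname{err}(\hat X)\le Cm\sqrt{nq+mp+1}.$$
*Moreover, with probability at least $1-2n^{-5}$,*
$$\gamma\,\mathbb E[\operatorname{err}(\hat X)\mid A]\le Cm\sqrt{nq+mp+\log n}.$$

*Proof.* Condition throughout on the graph on $S^c=V\setminus S$. For any number $t\ge0$ of decoys, define
$$\Psi_t=\max_{X\in\mathcal X(S^c\cup D_t)}\langle M_{S^c}+G_{S^c\cup D_t},X\rangle,\qquad 
\Psi_t^+=\max_{X\in\mathcal X(V\cup D_t)}\langle M_{S^c}+W_{\rm cut}+G,X\rangle.$$

The direct sum of $J_S$ and a maximizer of $\Psi_t$ is feasible for (SDP-D). Hence the optimum is at least $\langle M_S,J\rangle+\Psi_t$. By Lemma 2 applied to $\hat X_V$, the optimum is at most $\langle M_S,J\rangle+\Psi_t^++2\omega-\gamma\operatorname{err}(\hat X)$. Therefore
$$\gamma\operatorname{err}(\hat X)\le\Psi_t^+-\Psi_t+2\omega.\tag{3}$$

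Let $f(t)=\mathbb E\Psi_t$ for fixed $t$. The matrix $W_{\rm cut}+G$ has independent Bernoulli$(q)-q$ entries on all pairs meeting $S\cup D_t$, except that it vanishes inside $S$. By Jensen's inequality, filling in those missing entries independently can only increase the expected maximum. Once they are filled in, the nodes of $S$ are distributed as $m$ further decoys. Thus
$$\mathbb E\Psi_t^+\le f(t+m).$$

Taking the identity matrix on the decoys shows that $f(s)\ge f(0)$. For $s<m$, the set $S^c\cup D_{n+s}$ has at most $2n$ nodes, so Lemma 1(ii) gives $f(n+s)\le f(0)+Cn\sqrt{nq+1}$. Averaging over $t$, we obtain
$$\frac1n\sum_{t=0}^{n-1}\big(f(t+m)-f(t)\big)=\frac1n\sum_{s=0}^{m-1}\big(f(n+s)-f(s)\big)\le Cm\sqrt{nq+1}.\tag{4}$$
Lemma 1(ii) also gives $\mathbb E\omega\le Cm\sqrt{mp+1}$. The first claim now follows from (3).

For the second claim, let $g$ be the average of $\Psi_t^+-\Psi_t$ over $t$ and $G$. It is a convex function of $A^\circ_{SS^c}$. It is $2m$-Lipschitz, because every feasible $X$ satisfies
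$$\|X_{SS^c}\|_F^2\le\sum_{i\in S}\sum_jX_{ij}\le m^2.$$
By (4) and Lemma 1(iii), $g\le Cm\sqrt{nq+\log n}$ with probability at least $1-n^{-5}$. By Lemma 1(i), $\omega\le Cm\sqrt{mp+\log n}$ with the same probability. Averaging (3) over $t$ and $G$ completes the proof. ∎

The first bound has no logarithm and applies to graphs of bounded average degree. With $\gamma=\delta/2$, it gives a small expected relative error as soon as $m\delta\ge C\sqrt{np}$. For a non-adaptive outside graph, this removes the entire factor $\sqrt{(n/m)\log(2n/m)}$ from the condition of [11].

The entropy penalty gives a bound in terms of the degrees of $S$ alone.

**Proposition 2.** *Let $d$ be the largest row sum of $Q$, and put $\sigma=\sqrt{d+mp+\log n}$. Let $\hat X$ solve (SDP-E) with $\lambda=\lceil\sigma/\sqrt{\log m}\rceil$. With probability at least $1-2n^{-5}$,*
$$\gamma\operatorname{err}(\hat X)\le Cm\sigma\sqrt{\log m}.$$

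The proof is in Appendix A.

## 5 Algorithm and Examples

### 5.1 Cleaning

Thresholding a row of $\hat X$ gives a set $U$ close to $S$. Counting neighbors in $U$ need not correct it, because the few outsiders in $U$ have arbitrary edges to other outsiders and can outweigh the margin. We therefore maintain a separate set $R$ of voters, and we remove bad voters while correcting labels.

Let $\hat s_j=1$ for $j\in U$ and $\hat s_j=-1$ otherwise. Given $R$ and an error budget $e$, consider the following SDP in the Gram matrix of vectors $u_0$, $(u_i)_{i\in R}$ and $(v_j)_{j\in V}$:
$$\begin{aligned}\Lambda=\max\quad&-\sum_{i\in R}\sum_{j\in V}\hat s_jM_{ij}Y_{ij}\\ \text{s.t.}\quad&Y_{ij}=\Big\langle u_i+\frac{u_0}{20\sqrt e},\,v_j\Big\rangle\ge0,\\&\|u_0\|^2+\sum_{i\in R}\|u_i\|^2\le1,\qquad\sum_{j\in V}\|v_j\|^2\le1.\end{aligned}\tag{SDP-C}$$

**Algorithm 1 (Clean).** The input is $(M,m,h,U)$. Set $e=\lfloor m/800\rfloor$. While $e\ge1$, perform the following round.

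1. Set $R=U$.
2. Repeat at most $350e$ times:
   - Solve (SDP-C). If $\Lambda\le h/100$, go to step 3.
   - Otherwise make a *move*. Delete at most one node from $R$, choosing $i$ with probability $\|u_i\|^2$. Switch the membership in $U$ of at most one node, choosing $j$ with probability $\|v_j\|^2$.
3. Replace $e$ by $\lfloor e/4\rfloor$.

When $e=0$, output $U$.

The guarantee holds for a fixed matrix $M$ and assumes nothing about $M_{S^c}$. Put $s_j=1$ for $j\in S$ and $s_j=-1$ otherwise.

**Proposition 3.** *Let $m=|S|$ and $h>0$. Suppose that some $H\in\mathbb R^{S\times V}$ satisfies*
$$\mathbf 1^TH=0,\qquad\|H\|\le\frac h{2000},\qquad s_j(M_{ij}-H_{ij})\ge\frac hm\quad(i\in S,\ j\in V).\tag{5}$$
*If $|U\triangle S|\le m/800$, then Algorithm 1 outputs $S$ with probability at least $n^{-1/10}$.*

The proof is in Appendix B.

### 5.2 Tuning and substructure finding

**Algorithm 2 (List).** Run through all $m,h,\lambda\in\{1,\dots,n\}$ and all $\tau,q\in\{0,1/n,\dots,1\}$, using $q$ only with (SDP-D) and $\lambda$ only with (SDP-E). For each program and each choice of its parameters and of $h$, repeat the following $n$ times independently.

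1. Compute a solution $\hat X$.
2. For each $i\in V$, apply Algorithm 1 to $U_i=\{j\in V:\hat X_{ij}\ge1/2\}$.

The list $\mathcal L(A)$ consists of the $O(n^6)$ outputs.

**Algorithm 3 (Tree).**

1. Toss a fair coin $\xi_{ij}\in\{0,1\}$ for each pair, and put $A'_{ij}=\xi_{ij}A_{ij}$. Compute $\mathcal L=\mathcal L(A')$. Let $\mathcal W$ consist of $\mathcal L$, $V$ and all singletons.

2. For disjoint nonempty sets $I,I'$, let $N$ be the number of pairs in $I\times I'$ that are not edges of $A'$. Let $K$ be the number of those pairs that are edges of $A$. Define
$$\operatorname{lo}(I,I')=\frac{\sqrt K-5\sqrt{\log n}}{\sqrt N},\qquad\operatorname{hi}(I,I')=\frac{\sqrt K+5\sqrt{\log n}}{\sqrt N}.$$
If $N=0$, these are $-\infty$ and $+\infty$ respectively.

3. For $U\in\mathcal L$ with $2\le|U|\le n-1$, define two scores.
   - $\operatorname{in}(U)$ is the minimum of $\operatorname{lo}(U\cap U',U\setminus U')$ over $U'\in\mathcal W$ for which both sets are nonempty.
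   - $\operatorname{out}(U)$ is the largest of the values $\operatorname{lo}(U\cap U',U'\setminus U)$, for $U'\in\mathcal W$ crossing $U$, and $\operatorname{hi}(U,U'\setminus U)$, for $U'\in\mathcal W$ strictly containing $U$.

4. Output $\mathcal T=\{V\}\cup\{U:\operatorname{in}(U)>\operatorname{out}(U)\}$.

We write the proofs for exact optimizers. Feasible solutions within additive error $1$ for (SDP-D) and (SDP-E), and within $10^{-6}h$ for (SDP-C), are enough. The former add $1$ to the bounds of Propositions 1 and 2, and the constants in Appendix B have room for the latter. The ellipsoid method finds such solutions in polynomial time. The resulting polynomial has high degree, and we report no experiments.

### 5.3 Examples

**One block in an arbitrary network.** Suppose $P_{ij}\ge0.51$ inside a set of at least $C\sqrt n$ nodes and $P_{ij}\le0.5$ on its boundary. With high probability the set belongs to $\mathcal T$, whatever the individual entries of $P$ are.

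**A deep hierarchy.** Halve $V$ repeatedly, down to sets of size $m_0$. Let $P_{ij}=\kappa/|S_{ij}|$, where $\kappa\le m_0$ and $S_{ij}$ is the smallest set containing $i$ and $j$. Every set other than $V$ has $mp=\kappa$, $m\delta=\kappa/2$ and $d\le\kappa\log_2n$. Corollary 2 recovers the entire tree once $\kappa\ge C\log^2n$. This allows polylogarithmic degrees, leaves of polylogarithmic size, and $\Theta(\log n)$ levels.

**A block missed by every penalty in (SDP-$\lambda$).** Let $|S|=n/2$. Let $P$ equal $0.5$ inside $S$, $0.45$ on its boundary, and $0$ elsewhere. Then $S$ satisfies (1).

If $X$ is feasible for (SDP-$\lambda$) and $X_S=J/m$, the row sums force $X_{SS^c}=0$. Hence $\operatorname{trace}(X)\ge2$ and, with high probability, $\langle A,X\rangle=(0.25+o(1))n$. The feasible matrix $J/n$ has trace $1$ and $\langle A,J/n\rangle=(0.35+o(1))n$. So $S$ is not a cluster of the solution for any $\lambda\ge0$.

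## 6 Conclusion

In a graph with independent edges, a weakly assortative set can be recovered in polynomial time from conditions on that set alone. Up to a constant, the arbitrary remainder of the graph costs nothing relative to the known guarantees for convex relaxations in the planted partition model. All such sets are found together, which gives the number of blocks and the hierarchy without tuning. We leave open whether the factor $\sqrt{\log m}$ in (1) can be removed, and whether the threshold between $p$ and $q$ may vary from node to node within a block.

## A Proof of Proposition 2

Condition on the graph on $S^c$. Let $X^0$ solve (SDP-E) on $S^c$ alone, and let $\Psi$ be its value. Then $X^0$ is independent of $W$.

The matrix $X^0$ is positive definite. Otherwise, moving to the feasible point $(1-\epsilon)X^0+\epsilon I$ would improve the objective by at least $\lambda\epsilon\log(1/\epsilon)-O(\epsilon)$. Since all feasible matrices have the same trace, first-order optimality gives
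$$\langle M_{S^c},X'\rangle\le\Psi+\lambda\langle\log X^0,X'\rangle\qquad\text{for all }X'\in\mathcal X(S^c).\tag{6}$$

**Comparing objective values.** Put
$$Y=I_S\oplus X^0,\qquad\Gamma=\hat X^{1/2},\qquad\eta=\|\Gamma-Y^{1/2}\|_F.$$
Let $(x_k,f_k)$ and $(y_l,g_l)$ be orthonormal systems of eigenpairs of $\hat X$ and $Y$. Both matrices have trace $n$, so (2) gives
$$\operatorname{trace}(\hat X\log\hat X)-\langle\log Y,\hat X\rangle=\sum_{k,l}\langle f_k,g_l\rangle^2\Big(x_k\log\frac{x_k}{y_l}-x_k+y_l\Big)\ge\eta^2.\tag{7}$$

Note that $\langle\log Y,\hat X\rangle=\langle\log X^0,\hat X_{S^c}\rangle$. By Lemma 2, (6) and (7), the value of $\hat X$ is at most
$$\langle M_S,J\rangle+\Psi+\langle W_{\rm cut},\hat X\rangle-\lambda\eta^2+2\omega-\gamma\operatorname{err}(\hat X).$$
The feasible matrix $J_S\oplus X^0$ has value $\langle M_S,J\rangle+\Psi-\lambda m\log m$. Hence
$$\gamma\operatorname{err}(\hat X)\le\lambda m\log m+2m\|W\|+\langle W_{\rm cut},\hat X\rangle-\lambda\eta^2.\tag{8}$$

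**The boundary noise.** Put $g=\|W_{SS^c}(X^0)^{1/2}\|_F$. Since $\|\Gamma_{SV}\|_F^2=m$,
$$\langle W_{\rm cut},\hat X\rangle=2\langle W_{SS^c}\Gamma_{S^cV},\Gamma_{SV}\rangle\le2\sqrt m\,\big(g+\|W\|\eta\big).$$
Also $2\sqrt m\|W\|\eta-\lambda\eta^2\le m\|W\|^2/\lambda$. Substituting in (8) gives
$$\gamma\operatorname{err}(\hat X)\le\lambda m\log m+2m\|W\|+2\sqrt m\,g+m\|W\|^2/\lambda.$$

Independence and $X^0_{jj}=1$ give $\mathbb Eg^2\le md$. The function $g$ is convex in $A^\circ_{SS^c}$, with Lipschitz constant $\|X^0\|^{1/2}\le\sqrt m$. By Lemma 1(iii), $g\le C\sqrt m\,\sigma$ with probability at least $1-n^{-5}$.

The variances in each row of $W$ sum to at most $d+mp$. By Lemma 1(i),
$$\mathbb P(\|W\|>C\sigma)\le n^{-5}.\tag{9}$$
Finally, $\sigma\ge\sqrt{\log m}$, so $\lambda$ lies between $\sigma/\sqrt{\log m}$ and $2\sigma/\sqrt{\log m}$. The proposition follows. ∎

## B Proof of Proposition 3

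Consider a round that starts with $|U\triangle S|\le e\le m/800$. We show that it ends with $|U\triangle S|\le e/4$ with probability at least $9/10$. There are at most $\log_4n$ rounds and $0.9^{\log_4n}\ge n^{-1/10}$, so this suffices.

At any time in the round, let $T=R\setminus S$ be the bad voters and $F=U\triangle S$ the wrongly labeled nodes. Nodes are only deleted from $R$, and there are at most $350e$ deletions. Hence
$$|T|\le e,\qquad|S\setminus R|\le400e\le m/2.\tag{10}$$

**A small value certifies few errors.** Suppose $\Lambda\le h/100$ and $F\ne\emptyset$. Put $\kappa=(401e)^{-1/2}$. In (SDP-C), take the scalars
$$u_0=20\sqrt e\,\kappa,\qquad u_i=-\kappa\,\mathbf 1\{i\in T\},\qquad v_j=|F|^{-1/2}\,\mathbf 1\{j\in F\}.$$
They are feasible by (10). The matrix $Y$ equals $\kappa|F|^{-1/2}$ on $(R\cap S)\times F$ and vanishes elsewhere. On $F$ we have $-\hat s_j=s_j$.

By (5), each column sum of $H$ over $R\cap S$ is minus its sum over $S\setminus R$. Using (5) and (10), we get
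$$\Lambda\ge\frac{\kappa}{\sqrt{|F|}}\Big(\frac{h|F|}2-\|H\|\sqrt{400e|F|}\Big)\ge\frac{\kappa h\sqrt{|F|}}2-\frac h{2000}.$$
Therefore $|F|\le(0.021)^2\cdot401e<e/4$.

**A large value locates errors.** Suppose $\Lambda>h/100$. For an optimal solution, put
$$\alpha^2=\sum_{i\in T}\|u_i\|^2,\qquad\beta^2=\sum_{j\in F}\|v_j\|^2.$$
By scaling, any vectors that satisfy the sign constraints have objective at most $\Lambda$ times the product of the Euclidean norms of the two families. We split the optimal objective into three parts.

*Columns in $F$.* Setting $v_j=0$ for $j\notin F$ isolates this part. It is at most $\beta\Lambda$.

*Rows in $T$ and columns outside $F$.* To isolate this part, replace $u_i$ by $u_i+u_0/(20\sqrt e)$ for $i\in T$. Then set $u_0$, the other $u_i$, and the $v_j$ with $j\in F$ to zero. The sign constraints still hold, and the new $u$-family has norm at most $\alpha+1/20$. This part is at most $(\alpha+1/20)\Lambda$.

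*Rows in $R\cap S$ and columns outside $F$.* Here $-\hat s_jM_{ij}\le-s_jH_{ij}$ and $Y_{ij}\ge0$. Put $w_i=u_i$ for $i\in R\cap S$, and $w_i=-u_0/(20\sqrt e)$ for $i\in S\setminus R$. Then $\sum_{i\in S}\|w_i\|^2\le1$ by (10). Since $\mathbf 1^TH=0$, this part is at most
$$-\sum_{i\in S}\sum_{j\notin F}s_jH_{ij}\langle w_i,v_j\rangle\le\|H\|\le\Lambda/20.$$

Adding the three bounds gives $\alpha+\beta\ge9/10$.

**The number of moves.** Let $\Phi=6|T|+|F|$. Conditionally on the past, a move changes $\Phi$ in expectation by at most
$$-6\alpha^2-\beta^2+(1-\beta^2)\le1-\tfrac32(\alpha+\beta)^2<-\tfrac15,$$
where the first inequality is Cauchy–Schwarz. The potential $\Phi$ is nonnegative and starts at no more than $7e$. Hence the expected number of moves in the round is at most $35e$.

By Markov's inequality, all $350e$ moves are made with probability at most $1/10$. Otherwise the round ends with $\Lambda\le h/100$, and then $|F|\le e/4$ by the first step. ∎

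## C Proof of Theorems 1 and 2

Both theorems rest on the following lemma.

**Lemma 3.** *Let $S$ be $(p,Q)$-planted in $A$, where $Q$ has entries at most $q$ and largest row sum $d$. Put $\sigma=\sqrt{d+mp+\log n}$. Suppose $mq\le b<a\le mp$ and*
$$a-b\ge C_1\min\big\{\sqrt{nq+mp+\log n},\ \sigma\sqrt{\log m}\big\}\tag{11}$$
*for a large absolute constant $C_1$. Let $\mathcal E$ be the event that*
$$\sum_{i\in S\setminus\{j\}}A^\circ_{ij}\ge a\quad\text{for all }j\in S,\qquad mq+\sum_{i\in S}W_{ij}\le b\quad\text{for all }j\notin S.$$
*Then $\mathbb P(S\notin\mathcal L(A))\le\mathbb P(\mathcal E^c)+n^{-4}$.*

*Proof.* In Algorithm 2, consider $m=|S|$, $h=\lfloor(a-b)/3\rfloor$, a grid point $\tau$ within $1/n$ of $(a+b)/(2m)$, and a grid point $\bar q\in[q,q+1/n]$. Put $\gamma=h/m$. For $C_1$ large we have $a-b\ge12$. This gives $h\ge(a-b)/4$ and
$$\tau+\gamma\le\frac am\le p,\qquad\tau-\gamma\ge\frac bm+\frac1n\ge\bar q.\tag{12}$$

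*Approximate recovery.* If the first term attains the minimum in (11), apply Proposition 1 with $\bar q$, followed by Markov's inequality. Otherwise apply Proposition 2, whose value of $\lambda$ is on the grid. In either case, with probability at least $1-2n^{-5}$, the graph $A$ is such that each repetition gives $\operatorname{err}(\hat X)\le m^2/1600$ with conditional probability at least $1/2$.

When this happens, some row $i\in S$ of $\hat X_V$ is within $\ell_1$ distance $m/1600$ of the indicator of $S$. For that row, $|U_i\triangle S|\le m/800$.

*Condition (5).* Let $H$ be obtained from $(W-pI)_{SV}$ by subtracting from each column its mean. Then $\mathbf 1^TH=0$ and $\|H\|\le\|W\|+1$. Both terms in the minimum in (11) are at least $\sigma/2$. By (9), $\|H\|\le h/2000$ with probability at least $1-n^{-5}$.

Set $A^\circ_{jj}=0$. On $\mathcal E$, for all $i\in S$,
$$A_{ij}-H_{ij}\ge A^\circ_{ij}-H_{ij}=\frac1m\sum_{l\in S}A^\circ_{lj}\ge\frac am\qquad(j\in S),$$
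$$A_{ij}-H_{ij}\le A^\circ_{ij}-H_{ij}=Q_{ij}+\frac1m\sum_{l\in S}W_{lj}\le\frac bm\qquad(j\notin S).$$
Together with (12), these inequalities give (5).

On these events, Proposition 3 shows that each of the $n$ repetitions outputs $S$ with probability at least $n^{-1/10}/2$. The total failure probability is at most $\mathbb P(\mathcal E^c)+3n^{-5}+\exp(-n^{9/10}/2)$. ∎

*Proof of Theorem 2.* When $Q=qJ$, the two quantities in the definition of $\mathcal E$ have laws $\mathrm{Bin}(m-1,p)$ and $\mathrm{Bin}(m,q)$. Apply Lemma 3 and a union bound. ∎

*Proof of Theorem 1.*

**The output is a tree.** If $U,U'\in\mathcal T$ cross, then by definition
$$\operatorname{in}(U)\le\operatorname{lo}(U\cap U',U\setminus U')\le\operatorname{out}(U')<\operatorname{in}(U').$$
Exchanging $U$ and $U'$ gives the opposite strict inequality, a contradiction.

**Blocks enter the list.** Let $S$ be a block satisfying (1). Since $\delta\le p\le1$, condition (1) gives $mp\ge C_0^2\log n$, and then
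$$m\ge m\delta\ge C_0^2\log n.$$
We have $A'\sim G(P/2)$, so $S$ is $(p/2,P_{SS^c}/2)$-planted in $A'$. Apply Lemma 3 to $A'$ with
$$a=m(p/2-\delta/8),\qquad b=m(q/2+\delta/8).$$
Then $a-b=m\delta/4$. The minimum in (11) is at most
$$\sqrt{2mp\log n}+\min\{\sqrt{nq},\sqrt{d\log m}\},$$
so (11) holds if $C_0$ is large. Bernstein's inequality gives $\mathbb P(\mathcal E^c)\le n\exp(-m\delta^2/(Cp))\le n^{-4}$. Hence $S\in\mathcal L$ with probability at least $1-2n^{-4}$.

**The confidence limits hold.** Condition on $A'$ and on the randomness of Algorithm 2. The entries of $A$ on the non-edges of $A'$ are then independent Bernoulli variables with means $\phi(P_{ij})$, where $\phi(x)=x/(2-x)$.

Algorithm 3 examines at most $n^{15}$ pairs $(I,I')$, and these are fixed under the conditioning. For such a pair with $N>0$, let $\bar\phi$ be the average of $\phi(P_{ij})$ over the $N$ non-edges. By Lemma 1(iv), with probability at least $1-2n^{-10}$, all of these pairs satisfy
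$$\sqrt{\bar\phi}-10\sqrt{\frac{\log n}N}\le\operatorname{lo}\le\sqrt{\bar\phi}\le\operatorname{hi}\le\sqrt{\bar\phi}+10\sqrt{\frac{\log n}N}.\tag{13}$$

**Blocks are retained.** Every pair with $\xi_{ij}=0$ is a non-edge of $A'$. Among $k$ fixed pairs, fewer than $k/4$ have $\xi_{ij}=0$ with probability at most $e^{-k/8}$.

Apply this to each $I\times(S\setminus I)$ with $I\subset S$ and $1\le|I|\le m/2$, and to each $S\times\{j\}$ with $j\notin S$. Except with probability
$$\sum_{s\ge1}n^se^{-sm/16}+ne^{-m/8}\le n^{-4},$$
we have $N\ge m/8$ for every split of $S$ into two nonempty parts, and for every pair $(S,I')$ with $\emptyset\ne I'\subset S^c$.

The terms of $\operatorname{out}(S)$ that come from crossing sets are lower confidence limits. By (13) they are at most $\sqrt{\phi(q)}$, whatever their $N$. Applying (13) to the remaining terms gives
$$\operatorname{in}(S)\ge\sqrt{\phi(p)}-10\sqrt{\frac{8\log n}m},\qquad\operatorname{out}(S)\le\sqrt{\phi(q)}+10\sqrt{\frac{8\log n}m}.$$
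Since $\phi'\ge1/2$ and $\phi(p)\le p$,
$$\sqrt{\phi(p)}-\sqrt{\phi(q)}\ge\frac{\delta}{4\sqrt p}\ge\frac{C_0}4\sqrt{\frac{\log n}m}.$$
For $C_0$ large, $\operatorname{in}(S)>\operatorname{out}(S)$, so $S\in\mathcal T$.

There are fewer than $n$ blocks. Hence part (a) and (13) hold together except with probability $3n^{-3}+2n^{-10}\le n^{-1}$.

**Part (b).** The sets $U^-$ and $U^+$ belong to $\mathcal W$, so
$$\operatorname{lo}(U^-,U\setminus U^-)\ge\operatorname{in}(U)>\operatorname{out}(U)\ge\operatorname{hi}(U,U^+\setminus U).$$
In particular, both pairs have $N>0$. By (13), the first has a strictly larger $\bar\phi$ than the second. Since $\phi$ is increasing, (b) follows. ∎

## D Proof of Corollaries 1 and 2

We work on the event of Theorem 1.

*Proof of Corollary 1.* Let $S_k$ be a cluster satisfying (1), or let $S_k=V$ if $r=1$. Then $S_k\in\mathcal T$. Suppose some $U\in\mathcal T$ is strictly contained in $S_k$. Part (b), with $U^+=S_k$ and a singleton $U^-$, gives $B_{kk}>B_{kk}$, which is impossible. So $S_k$ is a leaf. Distinct leaves are disjoint, so if every cluster is a leaf there are no others. ∎

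*Proof of Corollary 2.* Part (a) gives $\mathcal H\subset\mathcal T$. Suppose $U\in\mathcal T\setminus\mathcal H$, and let $U^+$ be the smallest member of $\mathcal H$ containing $U$. Partition $U^+$ into its children: the maximal members of $\mathcal H$ strictly inside it, together with the remaining singletons.

The set $U$ crosses no child and lies in no child. It is therefore a union of at least two children, but not of all of them. Let $U^-$ be a child contained in $U$. Every pair in $U^-\times(U\setminus U^-)$ or in $U\times(U^+\setminus U)$ joins two different children of $U^+$. So $P$ takes the same value on all of these pairs, which contradicts part (b). ∎
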